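# Guaranteed Evader Detection with Small Sensors: Blind Sweeps Are Asymptotically Optimal Against Many Evaders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evaders of bounded speed start in a known planar region, and a fixed number of sweepers must detect all of them by a fixed deadline. Each sweeper carries a slowly turning sensor of diameter $D$ that contains a segment of that length, such as a fan of any half-angle. We determine when information about the evaders helps the sweepers, in the limit $D\to0$, for every compact region that is locally the set above a continuous graph. If the number $N$ of evaders satisfies $ND^2\to\infty$, then sweepers who are told all future trajectories need asymptotically the same speed as blind sweepers. The evaders need not be smart. If they are independent random walkers and the sweepers are slower than the blind critical speed by any fixed factor, then with high probability every sweep misses a positive fraction of them. The threshold on $N$ is sharp. When $ND^2$ stays bounded, observing the evaders lowers the critical speed by a constant factor for some deadline, and for every deadline if the region is a disk.

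## I. Introduction

**Motivation.** Francos and Bruckstein [1] design pincer protocols by which $n$ sweepers with fan-shaped sensors of length $2r$ detect all evaders of speed at most $V_T$ that start in a disk of radius $R_0$. Their benchmark for the sweepers' speed $V_s$ is
$$V_{LB}=\frac{\pi R_0V_T}{nr}.$$
The model is pessimistic in two ways: the sweepers know nothing about the evaders, and the evaders know the whole protocol. The authors remark that advance knowledge of the evaders' number and locations could shorten the search, and they leave that question aside.

The question decides how much guaranteed search gives away. We answer it for small sensors by reversing both assumptions at once. The sweepers are told every trajectory in advance, and the evaders wander at random. Once the evaders are numerous enough, the required speed is the same to first order.

**Overview of related research.** Search for a target fleeing from a known area goes back to Koopman [2]. Guaranteed protocols and area bounds for a disk appear in [3] for circular sensors and in [4] for line sensors. Bressan, Chiri and Salehi [5] study the control of an expanding set and relate it to controlled reaction–diffusion fronts; see the survey [6]. The lower bounds for guaranteed search follow the set of all possible evader positions. They say nothing about the chance that a particular evader survives.

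Pursuit games with many observed evaders are studied in [7], [8]. When the trajectories are known, the task is a moving-target traveling salesman problem [9], [10]. Our random evader is Washburn's random tour [11]. Changing the information model can change a critical rate. Schmidt [12] shows that a single hidden evader can be walled in almost surely, with no deadline, at any building rate above $1/2$. Enclosing all of its possible positions requires a rate of at least $1$ [13].

**Contributions.** The region, deadline and team size are fixed, the sensors are as in Section II, and their diameter $D$ tends to zero.

- The blind critical speed is asymptotic to $M^*/(nD)$, where $M^*$ depends only on the region, the deadline and $V_T$ (Theorem 2).
- At any fixed smaller multiple of this speed, every sweep misses a single random evader with probability bounded away from zero (Theorem 1).
- If $ND^2\to\infty$, knowing all $N$ trajectories does not lower the critical speed to first order (Theorem 2). For a disk this gives the optimal search time of informed teams explicitly (Theorem 3).
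- The condition $ND^2\to\infty$ is also necessary for information to be asymptotically useless at every deadline (Theorem 4).

**Paper organization.** Section II gives the model. Section III proves the lower bound against one random evader. Section IV derives the critical speeds and search times, and Section V concludes.

## II. Search Problem Formulation

**Evaders.** We choose units with $V_T=1$. A *region* $K$ is a nonempty compact planar set which, near each boundary point and in suitable Cartesian coordinates, consists of the points on or above the graph of a continuous function. Examples are convex bodies, simple polygons, smooth domains with holes, and finite disjoint unions of these. Area is denoted by $|K|$.

An *admissible path* is a 1-Lipschitz curve $\gamma$ with $\gamma(0)\in K$. The *random tour* starts at a uniform point of $K$ and moves at unit speed. It draws an independent uniform heading at time $0$ and at each event of a Poisson process of fixed positive intensity.

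**Sweepers.** There are $n\ge1$ sweepers. Each carries a rigid copy of a compact set $F$ of diameter $D>0$, with a marked center in its convex hull. Except in Section III, we assume that $F$ contains a segment of length $D$. Every fan, that is, every circular sector of radius $2r$ and half-angle $\alpha$, has this property. Its diameter is $2r$ for $\alpha\le\pi/6$, is $4r\sin\alpha$ for $\pi/6\le\alpha\le\pi/2$, and is $4r$ for larger $\alpha$.

A *sweep* specifies $V_s$-Lipschitz center positions $p_j(t)$ and $\kappa V_s$-Lipschitz orientations $\vartheta_j(t)$. Here $\kappa=\kappa(D)\ge0$ is given, and $\kappa D\to0$. Thus a sensor turns through a small angle while traveling its own length. The team chooses its initial placement, and sensors may overlap.

The *rate* of the sweep is $nDV_s$. A sweep *misses* a path if at no time in $[0,T]$ the path lies in a sensor.

**Information.** We compare three critical speeds. Each is the infimum of the speeds $V_s$ with the stated property.

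- *Blind*, $V_{\rm bl}(T)$: one sweep detects every admissible path.
- *Observing*, $V_{\rm obs}(T,N)$: a protocol that sees the present and past positions of $N$ evaders detects them all, however they move.
- *Clairvoyant*, $V_{\rm cl}(T,N)$: for every $N$ admissible paths, some sweep detects them all.

Clearly $V_{\rm cl}\le V_{\rm obs}\le V_{\rm bl}$. Constants may depend on $K$, $T$, $n$ and the Poisson intensity.

**Schedules.** A *schedule* of rate $M$ and slot length $\tau$ assigns to each slot $I_k=[k\tau,(k+1)\tau]\subset[0,T]$ a finite list of closed axis-parallel squares whose areas sum to at most $M\tau$. Every admissible path must spend some entire slot inside one square from that slot's list. Define
$$M^*(T)=\inf\{M:\text{ there are schedules of rate }M\text{ with arbitrarily small }\tau\}.$$
This quantity is nonincreasing in $T$. Stationary paths show that the squares of a schedule cover $K$, so
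$$M^*(T)\ge |K|/T. \tag{1}$$
It is finite because $K$ lies in a disk, for which it is computed in Section IV-B.

**Comparison to related research.** Two standard arguments fall short of our results. Approximating every admissible path to within a fraction of $D$ takes exponentially many evaders in $1/D$.

Alternatively, classical search theory bounds the detection probability by the rate times the time integral of the target's maximal density. For a target starting in a disk, that density is at least $1/(\pi(R_0+t)^2)$, whatever its law of motion. For long deadlines this bound is therefore useless above rate $\pi R_0$, which is half the critical rate. The next section closes this gap.

## III. Lower Bound on the Speed of Sweepers Searching for a Random Evader

**Theorem 1.** *Let $0<M<M^*(T)$. There is $c_0>0$ such that, for every compact sensor with $D\le c_0$ and $\kappa D\le c_0$, every sweep of rate at most $M$ misses the random tour with probability at least $c_0$.*

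By averaging, the same bound holds for randomized sweeps chosen independently of the tour.

We show that sweeps which detect almost all random tours can be turned into schedules of almost the same rate. The conversion passes through the following object.

**Definition.** A *soft front* of rate $M$ consists of functions $u:[0,T]\times\mathbb R^2\to[0,1]$ and $f\ge0$, one pair for each sufficiently small $\eta>0$. For some constant $A>1/T$ independent of $\eta$, they satisfy:

**(F1)** The function $u$ is $A\eta^{-3}$-Lipschitz. Apart from finitely many times, $u$ is $C^1$, $f$ is continuous, and
$$\partial_tu\ \ge\ |\nabla u|+\frac{u(1-u)}{A\eta}-f.$$

**(F2)** For all $t,x,y$, we have $\int f(t,z)\,dz\le M$ and $f(t,x)\le e^{A|x-y|/\eta}f(t,y)$.

**(F3)** As $\eta\to0$, $u(0,\cdot)\to1$ uniformly on $K$, and $u\to0$ uniformly on $[T-1/A,T]\times\mathbb R^2$.

One may think of $u$ as a blurred evader region and of $f$ as search effort. The term $u(1-u)/(A\eta)$ says that partly cleared areas refill quickly. Reaction terms of this kind are part of the model in [5]. Here the term is derived from the randomness of the headings.

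**Proposition 1.** *Suppose there is a sequence of sweeps of rate at most $M$ along which $D$, $\kappa D$ and the probability of missing the random tour all tend to zero. Then there is a soft front of every rate greater than $M$.*

**Proposition 2.** *If there is a soft front of rate $M>0$, then $M^*(T)\le M$.*

If Theorem 1 failed, these propositions would give $M^*(T)\le M$. It therefore suffices to prove them.

### A. A Smoothing Inequality

Let $S(z)=1/(1+e^{-z})$, so that $S'=S(1-S)$. Define the probability density
$$\phi(x)=\eta^{-2}S'(x_1/\eta)\,S'(x_2/\eta).$$
Since $|S''|\le S'$ and $|S'''|\le S'$,
$$\phi(x)\le e^{2|x-y|/\eta}\phi(y),\qquad |\nabla\phi|\le\frac{2\phi}{\eta},\qquad \|\nabla^2\phi\|\le\frac{2\phi}{\eta^2}. \tag{2}$$
Write $\mathbb E_v$ for the average over a uniform unit vector $v$. The next lemma is a nonlocal Poincaré inequality in the spirit of [14]. Its proof uses the Cheeger inequality for the logistic law (compare [15]).

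**Lemma 1.** *Let $a,a':\mathbb R^2\to\{0,1\}$ be Borel, let $0<\ell\le\eta$, and put $\Gamma=\mathbb E_v\,\phi*|a'-a(\cdot-\ell v)|$. For an absolute constant $C_0\ge1$,*
$$(\phi*a)(1-\phi*a)\le C_0\,\frac{\eta}{\ell}\,\Gamma .$$

*Proof.* Let $v,v'$ be independent uniform unit vectors. The triangle inequality gives
$$\mathbb E\,\phi*|a(\cdot-\ell v)-a(\cdot-\ell v')|\le2\Gamma.$$
By (2), translation by $\ell v'$ changes $\phi$ by a factor of at most $e^2$. On $|z|<2$, the vector $v-v'$ has density $1/(\pi^2|z|\sqrt{4-|z|^2})\ge1/(2\pi^2)$. Hence
$$\phi*J\le C\Gamma,\qquad\text{where}\quad J(y)=\ell^{-2}\int_{|z|\le\ell}|a(y-z)-a(y)|\,dz .$$
Let $\tilde a$ be the convolution of $a$ with a standard mollifier of radius $\ell$. Then $|\tilde a-a|+\ell|\nabla\tilde a|\le CJ$.

Let $Y,Y'$ be independent with density $S'$. A point $z$ lies between them with probability $2S(z)(1-S(z))=2S'(z)$. Thus $\mathbb E|g(Y)-g(Y')|\le2\,\mathbb E|g'(Y)|$ for smooth $g$.

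Apply this, one coordinate at a time, to independent $X,X'$ with density $\phi(x-\cdot)$. It gives
$$\mathbb E|a(X)-a(X')|\le2\,\mathbb E|a-\tilde a|(X)+4\eta\,\mathbb E|\nabla\tilde a|(X)\le C\frac\eta\ell\,\Gamma(x).$$
The left side equals $2(\phi*a)(1-\phi*a)$ at $x$. ∎

### B. From a Sweep to a Soft Front

*Proof of Proposition 1.* Raising the speed limit if necessary, assume $nDV_s=M$. Fix $\varepsilon\in(0,1/10)$ and let $\eta$ be small. Constants $C$ may depend on $\varepsilon$ and $M$, but not on $\eta$ or on the sweep.

**Step 1: the surviving set.** Put $h=\eta^3$. Let the sweepers rest after time $T$, and follow the tour until time $2T$. With a positive probability that does not depend on the sweep, its turning times cut $[0,2T]$ into intervals with lengths in $[h,2h]$.

Going far along the sequence, we can therefore fix a sweep and times $0=t_0<\dots<t_k=2T$ such that $h_i=t_{i+1}-t_i\in[h,2h]$. We can arrange that $D$, $\kappa D$ and the miss probability conditional on these turning times are as small as we wish in terms of $\eta$.

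Let $Z_{i,v}$ be the set of points $y$ for which the leg $t\mapsto y-(t_{i+1}-t)v$ is detected during $[t_i,t_{i+1}]$. Define
$$\rho_0=\mathbf 1_K,\qquad \rho_{i+1}(y)=\mathbb E_v\big[\rho_i(y-h_iv)\,\mathbf 1\{y\notin Z_{i,v}\}\big].$$
Then $\rho_i/|K|$ is the subprobability density of tours that survive their first $i$ legs. Put
$$a_i=\mathbf 1\{\rho_i\ge\eta^{4i}\},\qquad u_i=\phi*a_i,\qquad b=\phi*\mathbf 1_\Omega ,$$
where $\Omega$ is the closed $2T$-neighborhood of $K$. Note that $a_0=\mathbf 1_K$ and $a_i\le\mathbf 1_\Omega$.

We have $u_i\le\eta^{-2-4i}\int\rho_i$ and $i\le2T/h$. So we may assume that
$$u_i\le\eta\quad\text{whenever }t_i\ge T. \tag{3}$$

Define the exceptional term
$$e_{i,v}(y)=a_i(y-h_iv)\,(1-a_{i+1}(y))\,\mathbf 1\{y\notin Z_{i,v}\}.$$
If $a_{i+1}(y)=0$, then $\eta^{4i}\,\mathbb E_ve_{i,v}(y)\le\rho_{i+1}(y)<\eta^{4i+4}$. Consequently,
$$\big(a_i(\cdot-h_iv)-a_{i+1}\big)_+\le\mathbf 1_{Z_{i,v}}+e_{i,v},\qquad \mathbb E_v\,\phi*e_{i,v}\le h\eta\, b. \tag{4}$$

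**Step 2: the detected set.** A convex set of diameter $D'$, translated along a curve of length $L$, covers area at most $D'^2+D'L$. For a polygonal curve, each edge adds at most $D'$ times its length. The general case follows by inscribing polygons and slightly enlarging the set.

Cut $[t_i,t_{i+1}]$ into intervals $J$ with $D/\varepsilon\le V_s|J|\le2D/\varepsilon$. During $J$, sensor $j$ turns by at most $2\kappa D/\varepsilon$. It therefore stays in $p_j(t)+F'$ for a fixed convex set $F'$ of diameter $(1+o(1))D$, where $o(1)$ refers to the sequence of sweeps.

The part of $Z_{i,v}$ due to this sensor during $J$ is covered by translating $F'$ along the curve $p_j(t)+(t_{i+1}-t)v$. That curve has length at most $(V_s+1)|J|$, and $V_s\to\infty$. So this part has area at most $(1+\varepsilon+o(1))DV_s|J|$. It also lies within $3h$ of $p_j(t)$ for every $t\in J$.

Summing over $j$ and $J$ and using (2), we obtain for every $v$
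$$\phi*\mathbf 1_{Z_{i,v}}\le h_ig_i,\qquad g_i(x)=(1+2\varepsilon)\frac{DV_s}{h_i}\sum_{j=1}^n\int_{t_i}^{t_{i+1}}\phi(x-p_j(t))\,dt. \tag{5}$$
The function $g_i$ does not depend on $v$, and $\int g_i=(1+2\varepsilon)M$.

**Step 3: two growth estimates.** Put $d_i=(u_{i+1}-u_i)/h_i$. By (2) and Taylor's formula,
$$u_i(x-h_iv)=u_i(x)-h_i\,v\cdot\nabla u_i(x)+O(h\eta\,b(x)). \tag{6}$$
By (4) and (5),
$$u_{i+1}(x)\ge u_i(x-h_iv)-h_ig_i(x)-\phi*e_{i,v}(x).$$
Fix $x$, and average over the headings within angle $\varepsilon$ of $-\nabla u_i(x)$. If the gradient vanishes, use any arc of that size. The arc has probability $\varepsilon/\pi$, so (4) and (6) give
$$d_i\ge(1-\varepsilon)|\nabla u_i|-g_i-C\eta b. \tag{7}$$

Next put
$$\bar u_i=\mathbb E_v\,u_i(\cdot-h_iv),\qquad w_i=h_i^{-1}\,\mathbb E_v\,\phi*|a_{i+1}-a_i(\cdot-h_iv)|.$$
Since $|z|=z+2(-z)_+$, (4) and (5) imply $h_iw_i\le u_{i+1}-\bar u_i+2h_ig_i+2h\eta b$. Since $\mathbb E_vv=0$, (6) gives $\bar u_i=u_i+O(h\eta b)$. Therefore
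$$d_i\ge w_i-2g_i-C\eta b. \tag{8}$$
Lemma 1 also gives $u_i(1-u_i)\le C_0\eta w_i$.

**Step 4: the differential inequality.** Define $u$ on $[0,2T]$ by setting $u(t_i,\cdot)=u_i$ and interpolating linearly in time. Comparing both $u_i$ and $u_{i+1}$ with $\bar u_i$, and using (2), we get
$$|u_{i+1}-u_i|\le2hw_i+Ch\eta b,\qquad |\nabla u_{i+1}-\nabla u_i|\le4\eta^2w_i+C\eta b.$$
On $(t_i,t_{i+1})$ we have $\partial_tu=d_i$, and hence
$$\partial_tu\ge(1-\varepsilon)|\nabla u|-g_i-4\eta^2w_i-C\eta b, \tag{9}$$
$$u(1-u)\le2C_0\eta w_i+C\eta^2b. \tag{10}$$
Add $1-\varepsilon$ times (9) to $\varepsilon$ times (8). For small $\eta$ the coefficient of $w_i$ is at least $\varepsilon/2$. By (10),
$$\partial_tu\ge(1-\varepsilon)^2|\nabla u|+\frac{\varepsilon}{4C_0\eta}\,u(1-u)-f,\qquad f=(1+\varepsilon)g_i+C\eta b. \tag{11}$$
For small $\eta$ we have $\int f\,dx\le(1+4\varepsilon)M$. The function $f$ inherits the first bound in (2). Moreover $|\partial_tu|\le\eta^{-3}$ and $|\nabla u|\le2/\eta$.

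**Step 5: the initial and final conditions.** There is a smooth map $\Phi$ of the plane, independent of $\eta$, with $\|\nabla\Phi-I\|\le\varepsilon$ and $\Phi(K)\subset\operatorname{int}K$.

To construct it, cover $\partial K$ by finitely many graph neighborhoods with upward directions $e_l$. Choose smooth functions $\psi_l\ge0$, compactly supported in these neighborhoods, whose sum is positive on $\partial K$. For small $\zeta>0$, the map $x\mapsto x+\zeta\psi_l(x)e_l$ sends every point of $K$ that it moves into the interior. The composition of these maps is the required $\Phi$. It is injective, with Jacobian at least $(1-\varepsilon)^2$.

Put $\mu=(1+\varepsilon)/(1-\varepsilon)^2\in(1,2)$, and for $t\in[0,T]$ set
$$\tilde u(t,x)=u(\mu t,\Phi(x)),\qquad \tilde f(t,x)=\mu f(\mu t,\Phi(x)).$$
By (11), this pair satisfies (F1) for a large enough $A$. It satisfies (F2) with rate $\mu(1+4\varepsilon)(1-\varepsilon)^{-2}M$.

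The function $u_0=\phi*\mathbf 1_K$ tends to $1$ uniformly on the compact set $\Phi(K)\subset\operatorname{int}K$. By (3), $\tilde u\le\eta$ for $t\ge(T+2h)/\mu$. Thus (F3) holds. The rate tends to $M$ as $\varepsilon\to0$. ∎

### C. From a Soft Front to a Schedule

We cut $u$ at a random level, as in threshold rounding for minimum cuts [16]. A single level would control the effort at each time only in expectation. The reaction term lets us use independent levels at nearby places, which controls the effort in all slots simultaneously.

*Proof of Proposition 2.* Fix $\varepsilon\in(0,1/10)$ and let $\eta$ be small. Put
$$\Lambda=\frac1{A\eta},\quad \sigma=\frac{36}{\varepsilon\Lambda},\quad \delta=\eta^{3/2},\quad \delta'=\frac{\delta}{1-\varepsilon},\quad m=\lceil\eta^{-4}\rceil,\quad \tau=\frac\delta m,\quad s=\frac\tau\varepsilon .$$
Again, constants $C$ do not depend on $\eta$.

**Step 1: the random level.** Let $\chi$ be a 1-Lipschitz function that equals $1$ on $[0,1]^2$ and vanishes outside $(-1,2)^2$. Let $Y_q$, $q\in\mathbb Z^2$, be independent and uniform on $[0,2]$. Define
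$$\lambda(x)=\varepsilon+(1-2\varepsilon)\operatorname{dist}\Big(\sum_qY_q\,\chi(x/\sigma-q),\ 2\mathbb Z\Big).$$
On the *cell* $\sigma(q+[0,1)^2)$, only the nine variables $Y_{q'}$ with $|q'-q|_\infty\le1$ contribute, and $Y_q$ has coefficient $1$. It follows that:

- each $\lambda(x)$ is uniform on $[\varepsilon,1-\varepsilon]$;
- the restrictions of $\lambda$ to cells whose indices agree modulo $3$ are mutually independent;
- $\lambda$ is Lipschitz with constant $18/\sigma=\varepsilon\Lambda/2$, which is at most $\Lambda\lambda(1-\lambda)$.

For an admissible path put $G(t)=u(t,\gamma(t))-\lambda(\gamma(t))$. By (F1), almost everywhere,
$$G'\ge\Lambda\big(u(1-u)-\lambda(1-\lambda)\big)-f\ge-\Lambda|G|-f .$$
Suppose that $t'<t$ and $G(t')>0\ge G(t)$. Gronwall's inequality, applied from the last zero of $G$ in $[t',t]$, gives
$$0\le-G(t)\le e^{\Lambda(t-t')}\int_{t'}^tf(z,\gamma(z))\,dz. \tag{12}$$

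**Step 2: the schedule.** Consider the *pixels* $P=x_P+[0,s)^2$, with $x_P=(is,ls)$ and $i,l\in\mathbb Z$, that meet the closed $T$-neighborhood of $K$. Call $P$ *active* in slot $I_k$ if $i\equiv k\pmod m$. Put
$$H_k(x)=\int_{[k\tau-\delta',\,(k+1)\tau]\cap[0,T]}f(t,x)\,dt .$$
By (F1), the oscillation of $\lambda-u$ on $I_k\times P$ is bounded by a deterministic number $\omega=Cs\eta^{-3}\le C'\eta\delta$. *Select* an active pixel if
$$-\omega\le\lambda(x_P)-u(k\tau,x_P)\le(1+\varepsilon)H_k(x_P)+\omega. \tag{13}$$
For each selected pixel, put the concentric closed square of side $s+2\tau=(1+2\varepsilon)s$ on the list of $I_k$.

We check that these lists trap every admissible path, for every outcome of the $Y_q$. Call $t$ a *checkpoint* if $t-\varepsilon\gamma_1(t)\in\delta\mathbb Z$, where $\gamma_1$ is the first coordinate of $\gamma$. This expression increases at rate at least $1-\varepsilon$, so every closed interval of length $\delta'$ contains a checkpoint.

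By (F3), $G(0)>0$ and $G<0$ on $[T-1/A,T]$. Hence there is a first checkpoint $t$ with $G(t)\le0$, and $t\le T-1/A+\delta'$. Let $t'$ be the preceding checkpoint, or $0$ if there is none. Then $G(t')>0$ and $t-t'\le\delta'$.

Let $P$ be the pixel containing $\gamma(t)$, and write $t=j\delta+\varepsilon\gamma_1(t)$. Since $\delta=m\tau$ and $\varepsilon s=\tau$, we have $t\in I_k\subset[0,T]$ for $k=jm+i$. So $P$ is active in that slot.

During $[t',t]$ the path is within $\delta'+2s=o(\eta)$ of $x_P$. By (F2) and (12), $0\le-G(t)\le(1+\varepsilon)H_k(x_P)$. Thus (13) holds and $P$ is selected. The path stays in the corresponding square throughout $I_k$.

**Step 3: the rate.** Let $X_k$ be $s^2/\tau$ times the number of pixels selected in slot $I_k$.

Each active pixel is the leftmost pixel of a rectangle of size $ms\times s$. These rectangles are disjoint and have diameter $o(\eta)$. Their total area is bounded, and (F2) gives
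$$\sum_{P\text{ active}}ms^2H_k(x_P)\le(1+\varepsilon)\int H_k\le(1+\varepsilon)M(\delta'+\tau).$$
The event (13) has probability at most $((1+\varepsilon)H_k(x_P)+2\omega)/(1-2\varepsilon)$. For small $\eta$, therefore,
$$\mathbb EX_k\le\frac{(1+\varepsilon)^2M(\delta'+\tau)+C\omega}{(1-2\varepsilon)\delta}\le M_1:=\frac{(1+\varepsilon)^3M}{(1-\varepsilon)(1-2\varepsilon)} .$$

A cell contains at most $4\sigma^2/(ms^2)$ corners $x_P$ of active pixels. Its contribution $Y$ to $X_k$ is thus at most $\beta=4\sigma^2/\delta\le C\sqrt\eta$. By convexity,
$$\mathbb Ee^{\varepsilon Y/\beta}\le\exp\big(\varepsilon(1+\varepsilon)\mathbb EY/\beta\big).$$
Multiply these bounds within each of the nine independent classes of cells. Then combine the classes by Hölder's inequality, as in [17]. This yields
$$\mathbb Ee^{\varepsilon X_k/(9\beta)}\le e^{\varepsilon(1+\varepsilon)M_1/(9\beta)},\qquad\text{so}\qquad \mathbb P\big(X_k>(1+2\varepsilon)M_1\big)\le e^{-\varepsilon^2M_1/(9\beta)} .$$

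The number of slots is polynomial in $1/\eta$. For small $\eta$, some outcome therefore has $X_k\le(1+2\varepsilon)M_1$ in every slot. It gives a schedule of rate $(1+2\varepsilon)^3M_1$, and $\tau\to0$ with $\eta$. Letting $\varepsilon\to0$ proves Proposition 2, and with it Theorem 1. ∎

## IV. Sweep Strategies for Blind and Informed Sweepers

### A. The Critical Speed

**Theorem 2.** *Fix a region $K$, a deadline $T$ and a team size $n$, and let $D\to0$ with sensors as in Section II.*

1. *The blind critical speed satisfies $nD\,V_{\rm bl}(T)\to M^*(T)$.*
2. *For every $0<M<M^*(T)$ there are $c,C>0$ such that the following holds for all small $D$. Draw $N\ge C/D^2$ independent random tours. With probability at least $1-e^{-cN}$, every sweep of rate at most $M$ misses at least $cN$ of them. This includes sweeps chosen after the tours are revealed.*
3. *If $ND^2\to\infty$, then $V_{\rm cl}(T,N)/V_{\rm bl}(T)\to1$ and $V_{\rm obs}(T,N)/V_{\rm bl}(T)\to1$.*

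*Proof of part 1.* Theorem 1 gives $\liminf nDV_{\rm bl}\ge M^*$.

For the upper bound, let $M>M_0>M^*$ and $nDV_s=M$. Fix a schedule of rate $M_0$ with $\tau$ so small that $M-2\sqrt{M_0\tau}>M_0$. Its squares have sides at most $\sqrt{M_0\tau}$. The sweepers place their segments of length $D$ end to end. They form a horizontal *bar* of length $W=nD$, which only translates.

To treat a square of side $s$, the bar starts with its left end at a left corner of the square. It crosses the square vertically, shifts right by $w$, crosses back, and so on, until its right end has made a pass beyond the square. Here
$$w=W-2\Delta,\qquad \Delta=(s+W)/V_s .$$
A pass and a shift together take time at most $\Delta$, and $w>0$ for small $D$.

Consider an evader that stays in the square undetected. In each pass it is level with the bar at some instant. In the first pass it must then be to the right of the bar. Such instants in consecutive passes are at most $2\Delta$ apart, and the passes overlap by $2\Delta$. By induction it is to the right of the bar in every pass, which is impossible in the last one.

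As $D\to0$, the time spent on the square tends to $s^2/(M-2s)$, and the travel time between squares tends to zero. The list of each slot is therefore completed in time at most
$$\frac{M_0\tau}{M-2\sqrt{M_0\tau}}+o(1)<\tau .$$
Treating each list during its own slot detects every admissible path.

*Proof of part 2.* We may assume $nDV_s=M$. Choose $\xi>0$ with $(1+2\xi)M<M^*$, and let $c_0$ be given by Theorem 1 for this larger rate. A sweeper that cannot reach any evader can be repositioned without loss. So we may assume $|p_j(0)|=O(V_s)$ and $\vartheta_j(0)\in[0,2\pi)$.

We count sweeps by the usual entropy estimate for Lipschitz functions [18]. At every multiple of the time $\xi D/(10V_s)$, record $D\vartheta_j$ and both coordinates of $p_j$, rounded down to multiples of $\xi D/10$. There are $O(D^{-2})$ recording times. Once $\kappa D\le1$, each recorded number changes by at most one unit between consecutive times. The initial values have polynomially many possibilities in $1/D$. Hence there are at most $e^{C_1/D^2}$ records.

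Two sweeps with the same record satisfy $|p_j-p_j'|+D|\vartheta_j-\vartheta_j'|\le\xi D$ at all times. Choose one sweep for each record, and replace its sensor by the closed $\xi D$-neighborhood of $F$. This enlarged sweep detects every path detected by any sweep with that record. Its rate is $(1+2\xi)M$.

By Theorem 1, each enlarged sweep misses each tour with probability at least $c_0$. By Chernoff's bound, it misses fewer than $c_0N/2$ tours with probability at most $e^{-c_0N/8}$. For $N\ge16C_1/(c_0D^2)$, a union bound over the records proves the claim with $c=c_0/16$.

*Proof of part 3.* By part 2, for every $M<M^*$ and all small $D$, some $N$ paths defeat all sweeps of rate at most $M$. Thus $\liminf nDV_{\rm cl}\ge M^*$. Now use part 1 and $V_{\rm cl}\le V_{\rm obs}\le V_{\rm bl}$. ∎

### B. Analytical Sweep Time Analysis

**Theorem 3.** *Let $K$ be a disk of radius $R_0$. Then $M^*(T)=2\pi R_c$, where $R_c>R_0$ is the unique solution of*
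$$T=\Theta(R_c):=R_c\ln\frac{R_c}{R_c-R_0}-R_0 .$$
*Consequently, let $V_s=\nu\cdot2\pi R_0V_T/(nD)$ with $\nu>0$ fixed, and suppose that $D\to0$ and $ND^2\to\infty$. If $\nu>1$, the optimal worst-case search times of blind, observing and clairvoyant teams all tend to*
$$\frac{R_0}{V_T}\Big(\nu\ln\frac{\nu}{\nu-1}-1\Big).$$
*If $\nu\le1$, they all tend to infinity.*

For fans with $\alpha\le\pi/6$, the parameter $\nu$ is $V_s/V_{LB}$. The time $\Theta(R_c)$ is the extinction time of the familiar area balance
$$R'=1-R_c/R,\qquad R(0)=R_0. \tag{14}$$
This equation describes concentric disks in the model of [6]. For $D=2r$ it is also the formal small-$r$ limit of the radius recursion in [1]. What is new is that informed teams obey it too.

*Proof.* The function $\Theta(R_c)=\int_0^{R_0}R\,dR/(R_c-R)$ decreases continuously and strictly from $\infty$ to $0$ on $(R_0,\infty)$.

For the lower bound, take a schedule of any rate $2\pi R_c$. Let $E_k$ be the union of the squares of slot $I_k$. Put $K_0=K$ and $K_{k+1}=(K_k\setminus E_k)+\tau B$, where $B$ is the closed unit disk. Each point of $K_k$ is reached by a path not trapped in the first $k$ slots. So $K_k$ is empty for $k=\lfloor T/\tau\rfloor$.

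The Brunn–Minkowski inequality states that $|X+Y|^{1/2}\ge|X|^{1/2}+|Y|^{1/2}$ for nonempty bounded measurable planar sets with measurable sum [19]. Our sets are $\sigma$-compact, so it applies. The radii $R_k=\sqrt{|K_k|/\pi}$ therefore satisfy
$$R_{k+1}\ge\sqrt{R_k^2-2R_c\tau}+\tau\qquad\text{whenever }R_k^2>2R_c\tau .$$
The right side increases with $R_k$. Away from zero it equals $R_k+\tau(1-R_c/R_k)+O(\tau^2)$.

If the solution of (14) were positive on $[0,T]$, convergence of Euler's method would make every $R_k$ positive for small $\tau$. Schedules with arbitrarily small $\tau$ thus require $R_c>R_0$ and $\Theta(R_c)\le T$.

For the upper bound, let $\Theta(R_c)<T$. For small $\varepsilon>0$, the solution of
$$R'=1-\frac{R_c}{\max(R,\varepsilon)},\qquad R(0)=R_0+\varepsilon<R_c,$$
decreases and passes $-\varepsilon$ before time $T$. Define
$$u=S\Big(\frac{R(t)-\sqrt{|x|^2+\eta^2}}{\eta}\Big),\qquad f=\Big(\frac{R_c}{\max(R,\varepsilon)}+\varepsilon\Big)\frac{u(1-u)}{\eta}.$$
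Then $\partial_tu=R'u(1-u)/\eta$ and $|\nabla u|\le u(1-u)/\eta$, so (F1) holds. Condition (F3) is immediate.

Polar coordinates give $\int u(1-u)\eta^{-1}dx\le2\pi\max(R,0)+C\eta$. Together with $|S''|\le S'$, this gives (F2) with rate $2\pi R_c(1+2\varepsilon)$ for small $\eta$. Proposition 2 yields $M^*(T)\le2\pi R_c$, and the formula for $M^*$ follows.

The claims about search times follow from Theorem 2, because $M^*(T)$ is strictly decreasing and always exceeds $2\pi R_0$. ∎

### C. Informed Sweeps Against Fewer Evaders

**Theorem 4.** *Fix a region $K$ and a team size $n$, and let $D\to0$ with sensors as in Section II.*

1. *For every $L>0$ there is $c_L>0$, independent of $T$, with the following property. If $ND^2\le L$, then for every $T$ the deadline $T'=T-c_L/M^*(T)$ is positive, and*
$$\limsup nD\,V_{\rm obs}(T',N)\le M^*(T).$$
2. *The ratio $V_{\rm obs}(T,N)/V_{\rm bl}(T)$ tends to $1$ for every $T$ if and only if $ND^2\to\infty$. If $K$ is a disk, the equivalence holds for each single $T$. Both statements also hold for $V_{\rm cl}$.*
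3. *For each $T$ we have $V_{\rm obs}(T,N)\le C\sqrt N$. In particular, the ratio tends to $0$ if $ND^2\to0$.*

The protocols adapt Few's strip method for short tours [20] to moving targets.

*Proof of part 1.* Put
$$Q=\max\Big(1,\frac{2n^2L}{|K|}\Big),\qquad \theta=\frac1{12Q},\qquad m=\Big\lceil\frac8\theta\Big\rceil,\qquad c_L=\frac{\theta|K|}{16}.$$
By (1), $T'>0$.

Fix $M\in(M^*(T),2M^*(T))$. Choose $0<\zeta\le\theta/8$ and $M_0$ with $M^*(T)<M_0<(1-3\zeta)M$. Take a schedule of rate $M_0$ for deadline $T$, with $\tau$ so small that every square has side $s\le\zeta M/(2m)$. Use the bar of length $W=nD$ at speed $V_s=M/W$, and put $d=\zeta W$ and $w=W-2d$.

**One block.** A square of side $s$ is treated from left to right in *blocks* of width $mw$ and height $s$. At the start of a block, the team records the undetected evaders in it. Let $k$ be their number, and center a $2d\times2d$ box on each.

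We will check that the block lasts at most time $d$, so that each recorded evader stays in its box. One uninterrupted vertical pass of the bar over the box then detects it. Passes extend a distance $d$ beyond the top and bottom of the block. Thus one pass covers all boxes centered in a strip of width $w$.

Call the block *heavy* if $k>Qms/w$. In that case the team makes $m$ passes, of total length $ms+O(W)$.

Otherwise the block is *light*. Lay out strips of width $w$, each followed on the right by a gap of width $\theta w$. By averaging over shifts of this pattern, we can place it so that at most $\theta k$ box centers fall in gaps. At most $m/(1+\theta)+2$ strip-and-gap pairs meet the block, and the team makes a pass over each of their strips.

For each box centered in the adjacent gap, the bar makes a detour. On reaching the level of the far side of that box, it shifts right by $\theta w$, moves back $2d$ over the box, shifts left, and resumes. The detour adds length $2\theta w+4d\le3\theta w$. Consecutive uninterrupted pieces of the main pass overlap by $2d$, so all boxes centered in the strip are still covered. For small $D$, the total length is at most
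$$\Big(\frac m{1+\theta}+2\Big)s+3\theta^2Qms+O(W)\le ms\Big(1-\frac\theta2+\theta^2\Big)+O(W)\le ms\Big(1-\frac\theta4\Big).$$

In both cases the $O(W)$ term includes moving to the next block. The block lasts at most $2ms/V_s\le d$, as required, and all $k$ recorded evaders are detected.

**One square.** Consecutive blocks overlap by $d$. By induction, an undetected evader that stays in the square is never to the left of a block when that block begins. It is therefore detected by the end of the last block.

Each block advances the scan by $mw-d\ge(1-3\zeta)mW$. So the square takes time at most
$$\frac{s^2}{(1-3\zeta)M}+o(1)-\frac{\theta}{4M}\cdot(\text{sum of the areas of its light blocks}). \tag{15}$$

**The whole search.** The team treats the lists in order, without waiting. By (15), each list takes time at most $\tau$ for small $D$.

Given an evader's path, insert a pause after each list to extend that list's duration to $\tau$. The resulting path is admissible, so it is trapped by some square of the schedule. The actual evader stayed in that square while it was treated, and so was detected.

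A heavy block of area $a$ detects more than $Qa/w^2$ new evaders. The areas of the heavy blocks therefore sum to at most $Nw^2/Q\le|K|/2$. All the blocks together cover $K$, so the areas of the light blocks sum to at least $|K|/2$. By (15), the search ends by time
$$T-\frac{\theta|K|}{8M}\le T'.$$
Letting $M$ decrease to $M^*(T)$ proves part 1.

*Proof of part 2.* Sufficiency is Theorem 2. For necessity, pass to a subsequence on which $ND^2\le L$.

Suppose that $M^*(T')=M^*(T)$ for every $T$. Iterating $T\mapsto T'$ would then subtract the same positive amount forever while staying positive, which is impossible. Hence $M^*(T')>M^*(T)$ for some $T$. By part 1 and Theorem 2, the ratio at deadline $T'$ has upper limit less than $1$ along the subsequence.

For a disk, take any deadline $T_0$ and put $T=T_0+c_L/M^*(T_0)$. Then $T'\le T_0$, and Theorem 3 gives
$$\limsup nD\,V_{\rm obs}(T_0,N)\le M^*(T)<M^*(T_0).$$
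The claims for $V_{\rm cl}$ follow from $V_{\rm cl}\le V_{\rm obs}$.

*Proof of part 3.* Up to time $T$, all admissible paths lie in a square of side $H\ge2T$. Let $V_s=32H\sqrt N/T$, so that $V_s\ge64\sqrt N$. One sweeper steers a fixed point of its sensor, starting in this square.

The search proceeds in rounds. When $k$ evaders remain, put $q=\lfloor\sqrt k\rfloor$ and cut the square into $q$ equal vertical strips. Some strip contains at least $q$ evaders. Choose $q$ of them and order them by height. The polygon from the sweeper through their present positions has length at most $4H$.

The sweeper chases them in that order, always heading straight at its current target. The distance to the target falls at rate at least $V_s-1$. If the round has lasted time $t$, each chase so far began at a distance of at most $2t$ plus the length of the corresponding polygon edge. Hence $(V_s-1)t\le4H+2qt$, and so $t\le8H/V_s$.

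Each round lowers $\sqrt k$ by at least $q/(2\sqrt k)\ge1/4$. There are thus at most $4\sqrt N$ rounds, and they end by time $32H\sqrt N/V_s=T$. The last claim follows from Theorem 2. ∎

## V. Conclusions and Future Research Directions

For a fixed region, deadline and team with small, slowly turning sensors, the worst-case model of smart evaders loses nothing to first order once $ND^2\to\infty$. The speed it demands is needed even against random walkers whose paths are known in advance. For a disk, information gives a constant-factor gain when $N$ is of order $D^{-2}$. For every region it gives an unbounded gain when $N=o(D^{-2})$.

The results are asymptotic, and the proof gives no useful numerical value for the constant $c_0$ of Theorem 1. It would be valuable to know how fast the best such constant vanishes as the speed approaches its critical value. We also leave open whether $M^*(T)$ is strictly decreasing for every region, which would extend the single-deadline statement of Theorem 4 beyond disks. Finally, our proofs do not cover teams of order $1/D$ sweepers whose speed is comparable to that of the evaders.
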